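# Edge Walks on Integer Hulls: Quasi-Polynomial Diameter and Exponential Monotone Distance

Claude

*Autonomous unpublished manuscript*

**Abstract**

A primal cutting plane algorithm walks along edges of the integer hull. We ask how long such a walk must be. Consider an integer or mixed integer program with integral data, $m$ inequalities, a constraint matrix of full column rank, and subdeterminants of absolute value at most $\Delta$. We show that the convex hull of its solutions has diameter at most $m^{O(\log m)}(\log 2\Delta)^{16}$, whatever the right hand side. An optimal vertex can also be reached by a walk of quasi-polynomial length on which the optimality gap never rises by more than a fixed factor $1+\varepsilon$. These are existence results.

The tolerance $\varepsilon$ cannot be dropped. We construct integer programs with $4d-3$ variables, $6d-4$ inequalities and $O(d)$-bit data in which every monotone walk from a given vertex to the optimum has at least $2^d-1$ edges. Started at this vertex, every primal cutting plane algorithm needs exponentially many augmentations, for every choice of cuts and pivots.

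**Key words:** primal algorithm, integer hull, diameter, monotone path, Gomory-Young vectors

## 1 Edge Walks in Linear versus Integer Programming

We study programs

$$\max\ c^Tx:\quad x\in\mathcal F:=\{x\in G: Ax\le b\},\qquad G:=\mathbb Z^p\times\mathbb R^{n-p}, \tag{1}$$

where $A\in\mathbb Z^{m\times n}$ has rank $n$, $m\ge2$, $b\in\mathbb Z^m$ and $c\in\mathbb Z^n$. Pure integer programs are the case $p=n$. We assume $\mathcal F\ne\emptyset$. The *integer hull* $P:=\operatorname{conv}\mathcal F$ is then a pointed polyhedron [Me74]. By $\Delta$ we denote the largest absolute value of a subdeterminant of $A$. Logarithms are binary.

A *walk* is a sequence of vertices of $P$ in which consecutive vertices are joined by an edge. It is *monotone* if $c^Tx$ never decreases along it. The *diameter* of $P$ is the least number of edges that suffices to join any two vertices.

The primal cutting plane algorithms of Young [Y68] and Glover [G68], and their successors [LL02], imitate the simplex method. They maintain a polyhedron $R\supseteq P$ and a vertex of $R$ that lies in $\mathcal F$. Cuts are added to $R$ until a pivot leads to another such vertex that is at least as good. The following observation is standard.

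**Proposition 1** *Let $R\supseteq P$ be a polyhedron. An edge of $R$ with both endpoints in $\mathcal F$ is an edge of $P$.*

**Proof.** A supporting hyperplane that meets $R$ in this edge also supports $P$. It meets $P$ in the same segment, because the segment lies in $P$. □

Thus the nondegenerate pivots of such an algorithm form a monotone walk. Firla, Spille and Weismantel [FSW99] call the steps of the all-integer version *Gomory-Young augmentation vectors*, and propose them as the primal counterpart of Chvátal-Gomory cuts. The classical difficulty with these algorithms is degeneracy [Ma71], which better cuts might cure. The following two questions concern limits that no cuts can remove.

> **Diameter Question**
> Are any two vertices of $P$ joined by a walk that is short in terms of the size of (1)?

> **Monotone Question**
> Is there a short monotone walk from every vertex of $P$ to an optimal one?

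For linear programs both answers are positive if short means quasi-polynomial. Kalai and Kleitman [KK92] bound the diameter by $m^{\log n+2}$, see also [T14]. Kalai [K92] gives a quasi-polynomial bound for monotone walks. These bounds are in terms of the number of facets, and an integer hull may have exponentially many.

The general bounds known to us for integer hulls are of two kinds. A lattice polytope in $[0,U]^n$ has diameter at most $nU$ [N89], [KO92]; see [DM22] for algorithms and [Bl23] for monotone walks. Alternatively one can count vertices. For $p=n$ there are at most $2m^n(6n^2\varphi)^{n-1}$ of them, where $\varphi$ bounds the encoding length of an inequality [CHKM92], and the exponent of $\varphi$ is best possible [BHL92]. Both kinds of bound are exponential in the size of (1).

We show that for integer programs the two questions have opposite answers.

Sections 2 and 3 prove that

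$$\operatorname{diam}P\ \le\ m^{O(\log m)}(\log 2\Delta)^{16}. \tag{2}$$

The proof also yields short walks to the optimum that are nearly monotone. It does not give an efficient rule for finding them. Some power of $\log\Delta$ is necessary in (2), since the integer hull of a triangle can have $\Omega(\log\Delta)$ vertices [R70]. Moreover, scaling $b$ makes $\{x:Ax\le b\}$ integral without changing $\Delta$. A polynomial in place of $m^{O(\log m)}$ would therefore include a weakly polynomial Hirsch bound for linear programs. We do not obtain such a bound.

Section 4 gives a family of pure integer programs whose monotone walks from a given vertex to the optimum all have length $2^{\Omega(n)}$. At this point the analogy between primal cutting plane algorithms and the simplex method breaks down.

## 2 Slacks and Caps

The argument of Kalai and Kleitman restricts a walk to more and more facets. Since $P$ has too many facets, we shall use the $m$ original inequalities instead. These need not be tight at any vertex of $P$, so we keep their slacks small by means of a penalty. This section treats the situation in which no slack can be reduced much further.

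Let $a_j$ be the $j$-th row of $A$ and put $s_j(x):=b_j-a_jx$. We first recall a consequence of the simplex method.

**Lemma 2** *Let $f$ be an affine function that is bounded below on a pointed polyhedron. From every vertex, a walk with strictly decreasing $f$ leads to the face on which $f$ is minimal. For every $\alpha$, the vertices with $f\le\alpha$ induce a connected graph.*

**Proof.** A vertex that is not optimal has a decreasing edge, and this edge is bounded because $f$ is bounded below. The second claim follows since the graph of the optimal face is connected. □

The next lemma combines the reflection argument of [HL83] with the decomposition used in [CGST86].

**Lemma 3** *Let $v$ be a vertex of $P$.*

*(a) There is an integer $1\le\delta\le\Delta$ with $\delta v\in\mathbb Z^n$. In particular, every nonzero slack $s_j(v)$ is at least $1/\Delta$.*

*(b) If $d\in G$ satisfies $|a_jd|\le s_j(v)$ for all $j$ with $s_j(v)\le n\Delta$, then $d=0$.*

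**Proof.** (a) We have $v\in\mathcal F$. Fixing the integer variables at their values in $v$ leaves a polyhedron with integral right hand side, of which the continuous part of $v$ is a vertex. Apply Cramer's rule.

(b) Suppose $d\neq0$. Consider the cone of all $y$ such that $a_jy\ge0$ whenever $a_jd\ge0$, and $a_jy\le0$ whenever $a_jd\le0$. It is pointed and contains $d$. By Cramer's rule its extreme rays have integral generators $y^i$ for which every $a_jy^i$ is, up to sign, zero or an $n\times n$ subdeterminant of $A$. Write $d=\sum_i\mu_iy^i$ with at most $n$ terms and $\mu_i\ge0$.

If some $\mu_i\ge1$, put $d':=y^i$. Otherwise put $d':=d$. In both cases $d'\in G\setminus\{0\}$ and
$$|a_jd'|\le\min\{|a_jd|,\ n\Delta\}\le s_j(v)\quad\text{for all }j.$$
Hence $v\pm d'\in\mathcal F$, which is impossible for a vertex. □

For the rest of this section and the next, fix an affine function $g$ that is nonnegative on $P$, and a number $0<\eta\le1$. For the bound (2) it suffices to take $g=0$.

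**Definition 4** (Levels and caps). *Let $L:=2+\lceil\log(n\Delta^2)\rceil$ and*
$$\tau_0:=\frac{\eta}{3\Delta},\qquad \tau_k:=\frac{2^{k-1}}{\Delta}\quad(1\le k<L),\qquad \tau_L:=\infty .$$
*The $j$-th* level *of a vertex $v$ is $\operatorname{lev}_j(v):=\min\{k: s_j(v)\le\tau_k\}$. For $h\in\{0,\dots,L\}^m$ put*
$$f_h(x):=g(x)+\eta\sum_{j=1}^m\frac{s_j(x)}{\tau_{h_j}},$$
*where terms with $h_j=L$ vanish. A* cap *is a set $\{x\in P: f_h(x)\le\alpha\}$.*

On $P$ we have $f_h\ge g\ge0$, and lowering a component of $h$ can only increase $f_h$.

If the levels of a single vertex dominate $h$, then the lattice is coarse at the scale of the cap. This makes the cap easy to cross.

**Lemma 5** *Suppose that some vertex $v$ has $\operatorname{lev}_j(v)\ge h_j$ for all $j$, and let $\alpha+\eta\le2$. Then any two vertices with $f_h\le\alpha$ are joined by a walk of length at most $40n^2/\eta^2$ on which $f_h\le\alpha+\eta$.*

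**Proof.** Let $x$ be a vertex with $f_h(x)\le\alpha$. If $h_j=0$, then $s_j(x)\le2\tau_0/\eta<1/\Delta$, so $s_j(x)=0$ by Lemma 3(a). Thus all such vertices lie in the face
$$P_h:=\{y\in P: s_j(y)=0\text{ whenever }h_j=0\}.$$
The walk will stay in this face. Put
$$W:=\{d: a_jd=0\text{ whenever }h_j=0\},\qquad J:=\{j:0<h_j<L\},$$
and define $\phi:W\to\mathbb R^J$ by $\phi(d):=(a_jd/\tau_{h_j})_{j\in J}$. We may assume $r:=\dim W\ge1$.

The hypothesis and Lemma 3(a) give $s_j(v)\ge\tau_{h_j}/2$ for $j\in J$. If $h_j=L$, then $s_j(v)>\tau_{L-1}\ge n\Delta$. By Lemma 3(b),
$$\|\phi(d)\|_2>\tfrac12\quad\text{for all nonzero }d\in G\cap W.$$
The kernel of $\phi$ is a rational subspace without nonzero integral points, so $\phi$ is injective. Since $W$ is rational, $\Lambda:=\phi(G\cap W)$ is a lattice of rank $r$.

We use Banaszczyk's transference theorem [Ban93]: if all nonzero vectors of a lattice of rank $r$ have length at least $\lambda$, then its dual lattice contains $r$ linearly independent vectors of length at most $r/\lambda$. This gives independent vectors $\zeta^1,\dots,\zeta^r$ of length at most $2n$ in the dual of $\Lambda$. The functions
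$$z_i(y):=\sum_{j\in J}\zeta^i_j\,\frac{s_j(y)}{\tau_{h_j}}\qquad(i=1,\dots,r)$$
are affine coordinates on the translate of $W$ that contains $P_h$. Their values at any two vertices of $P_h$ differ by integers, and
$$|z_i|\le\frac{2n}{\eta}\,f_h\quad\text{on }P_h. \tag{3}$$

Let $M:=5n^2/\eta^2$. Express $Mf_h$ in these coordinates and round the coefficient of each $z_i$ to a nearest integer. The result is a function $f'=Mf_h+\sum_i\theta_iz_i$ with $|\theta_i|\le\frac12$, whose values at vertices of $P_h$ differ by integers. By (3),
$$(1-\eta/5)\,Mf_h\ \le\ f'\ \le\ (1+\eta/5)\,Mf_h\quad\text{on }P_h .$$

Hence $f'\ge0$ on $P_h$ and $f'(x)\le12n^2/\eta^2$. By Lemma 2, at most $12n^2/\eta^2$ steps lead from $x$ to the face $P'$ of $P_h$ on which $f'$ is minimal. On this walk, and on all of $P'$,
$$f_h\le\alpha\,\frac{1+\eta/5}{1-\eta/5}\le\alpha(1+\eta/2)\le\alpha+\eta .$$

By (3) we get $|z_i|\le4n/\eta$ on $P'$. Now minimize $z_1$ over $P'$, then $z_2$ over the resulting face, and so on. Each of these $r$ minimizations takes at most $8n/\eta$ steps. The last face is a single vertex that does not depend on $x$. We have reached it in at most $20n^2/\eta^2$ steps, and joining two such walks proves the lemma. □

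## 3 A Quasi-Polynomial Bound on the Diameter

Fix $0<\varepsilon\le1$ and a vertex $x^0$ with $g(x^0)\le1$. Let $H$ be the graph induced by the vertices with $g\le1+\varepsilon$. *Layer $t$* consists of the vertices at distance $t$ from $x^0$ in $H$. Since $f_h\ge g$, Lemma 2 yields:

$$\text{for }\alpha\le1+\varepsilon,\text{ the layers that contain a vertex with }f_h\le\alpha\text{ form an interval.} \tag{4}$$

We follow the layered form of the Kalai-Kleitman argument given in [EHRR10], with caps in the role of faces. The new difficulty is that an intersection of caps need not induce a connected graph. We therefore merge all restrictions into the one function $f_h$. Each merge raises the threshold $\alpha$ a little, and the recursion must keep a reserve for these increases.

Put
$$B:=4m\lceil\log L\rceil,\qquad \gamma:=1/\log B,\qquad \beta_q:=B^{2q}\eta .$$
Note that $B^\gamma=2$.

**Definition 6** *An interval $T$ of layers has* order $q$ *if there are $l\le h$ in $\{0,\dots,L\}^m$ and a number $\alpha$ with $\alpha+\beta_q\le1+\varepsilon$ such that*

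*(i) every layer in $T$ contains a vertex with $f_h\le\alpha$;*

*(ii) every vertex $v$ in a layer of $T$ with $f_h(v)\le\alpha+\beta_q$ has $\operatorname{lev}_j(v)\ge l_j$ for all $j$;*

*(iii) $\sum_j(h_j-l_j)^\gamma<(4/3)^q$.*

**Lemma 7** *An interval of order $q\ge0$ contains at most $41n^2B^{2q}/\eta^2$ layers.*

**Proof.** Let $q=0$ and $T\neq\emptyset$. By (iii), $l=h$. Choose vertices with $f_h\le\alpha$ in the first and the last layer of $T$. By (ii) their levels dominate $h$. Lemma 5 joins them by a walk in $H$ of length at most $40n^2/\eta^2$, which proves the claim.

For $q\ge1$ it suffices to cover $T$ by $B^2$ intervals of order $q-1$. Write $\beta:=\beta_{q-1}$, so that $\beta\ge\eta$ and $\beta_q=B^2\beta$. We proceed in rounds. Each round removes two intervals from $T$. If layers remain, it then lowers one component of $h$ and raises $\alpha$ by $2\beta$, so that (i) continues to hold. The vector $l$ stays fixed.

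*Number of rounds.* With $r_j:=h_j-l_j$, a component with $r_j>0$ will always be lowered to
$$k_j:=h_j-\lceil r_j/B\rceil\ \ge\ l_j .$$
This multiplies $r_j$ by at most $1-1/B$, so it happens at most $B\ln L+1$ times for each $j$. The number of rounds is thus at most $m(B\ln L+1)+1\le B^2/2$. Consequently, in every round $\alpha+2\beta$ is at most the initial value of $\alpha+\beta_q$. As $f_h$ only increases, the conclusion of (ii) holds throughout for the vertices in layers of $T$ with $f_h\le\alpha+2\beta$.

*The two ends.* Consider a round, with its current $T$, $h$ and $\alpha$. Give index $j$ the weight $r_j^\gamma$, and let $\omega<(4/3)^q$ be the total weight. Call an index $j$ with $r_j>0$ *active* in a set of layers if one of them contains a vertex $v$ with
$$f_h(v)\le\alpha+\beta\quad\text{and}\quad\operatorname{lev}_j(v)\le k_j. \tag{5}$$
Let $T_1$ be the longest initial segment of $T$ in which the active indices have total weight at most $\omega/2$. Let $T_2$ be the longest final segment with this property. Either may be empty.

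We claim that $T_1$ has order $q-1$. Put $l'_j:=k_j+1$ if $r_j>0$ and $j$ is not active in $T_1$, and $l'_j:=l_j$ otherwise. Then $l'$, $h$ and $\alpha$ satisfy (i) and (ii) on $T_1$ with $q-1$ in place of $q$. For each index of the first kind,
$$0\le h_j-l_j'=\lceil r_j/B\rceil-1<r_j/B,$$
so its weight is at least halved. These indices had total weight at least $\omega/2$. The new total is therefore at most $3\omega/4<(4/3)^{q-1}$, which is (iii). The same argument applies to $T_2$.

*The middle.* If $T_1\cup T_2=T$, we stop. This always happens when $\omega=0$. Otherwise let $t_1\le t_2$ be the first and last layer of $T':=T\setminus(T_1\cup T_2)$. The indices active in $T_1\cup\{t_1\}$ weigh more than $\omega/2$, and so do those active in $\{t_2\}\cup T_2$. Some index $j$ is active in both.

Thus (5) holds for a vertex in a layer $t\le t_1$ and for a vertex in a layer $t\ge t_2$. Replace $h_j$ by $k_j$. At both vertices $s_j\le\tau_{k_j}$, so $f_h$ grows there by at most $\eta$ and is now at most $\alpha+2\beta$. By (4), every layer of $T'$ contains a vertex with $f_h\le\alpha+2\beta$. We begin the next round with $T'$, the new $h$, and $\alpha+2\beta$.

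Altogether at most $B^2$ intervals of order $q-1$ are removed, and they cover $T$. □

We obtain the first main result.

**Theorem 8** *Let $P$ be the integer hull of* (1)*, let $g$ be affine and nonnegative on $P$, and let $0<\varepsilon\le1$. Any two vertices with $g\le1$ are joined by a walk of length at most*
$$m^{O(\log m)}\,(\log2\Delta)^{16}\,\varepsilon^{-2}$$
*on which $g\le1+\varepsilon$. The implied constant is absolute. In particular,* (2) *holds.*

**Proof.** Call the vertices $x^0$ and $x^1$, and let $T$ consist of the layers from that of $x^0$ to that of $x^1$. Let $q$ be the least integer with $(4/3)^q>mL^\gamma$, and choose $\eta:=\varepsilon B^{-2q}$.

Take $l=0$, $h=(L,\dots,L)$ and $\alpha=1$. Then $f_h=g$ and $\beta_q=\varepsilon$. Condition (i) follows from (4), condition (ii) is void, and (iii) holds by the choice of $q$. So $T$ has order $q$. Since $q\le1+\frac52(\log m+\gamma\log L)$ and $B^{\gamma\log L}=L$, Lemma 7 gives
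$$|T|\ \le\ 41n^2B^{6q}\varepsilon^{-2}\ \le\ 41n^2\,B^{6+15\log m}\,L^{15}\,\varepsilon^{-2}.$$

Put $\lambda:=\lceil\log L\rceil$. If $\lambda\le m$, then $B^{6+15\log m}=m^{O(\log m)}$. Otherwise this factor is at most $(4\lambda^2)^{6+15\log\lambda}=O(L)$. The bound follows from $n\le m$ and $L\le(m+3)\log2\Delta$. For (2), take $g=0$ and $\varepsilon=1$. □

The function $g$ lets us control the objective. Suppose that (1) has an optimal value $c^*$, and write $\operatorname{gap}(x):=c^*-c^Tx$.

**Corollary 9** *Let $0<\varepsilon\le1$. From every non-optimal vertex $v^0$ there is a walk $v^0,v^1,\dots,v^N$ to an optimal vertex such that*
$$\operatorname{gap}(v^j)\le(1+\varepsilon)\operatorname{gap}(v^i)\quad\text{for all }i<j$$
*and*
$$N\le m^{O(\log m)}(\log2\Delta)^{16}\,\varepsilon^{-3}\log\big(2\Delta^2\operatorname{gap}(v^0)\big).$$

**Proof.** The walk is built in phases. Suppose that a phase starts at a vertex with gap $\Gamma>0$. Apply Theorem 8 to this vertex and an optimal one, with $g=\operatorname{gap}/\Gamma$ and tolerance $\varepsilon/3$. Follow the walk up to its first vertex with gap at most $\Gamma/(1+\varepsilon/3)$. Unless this vertex is optimal, it starts the next phase.

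The earlier vertices of the phase have gap greater than $\Gamma/(1+\varepsilon/3)$. All vertices of this and later phases have gap at most $(1+\varepsilon/3)\Gamma$. As $(1+\varepsilon/3)^2\le1+\varepsilon$, the first claim holds. By Lemma 3(a), a positive gap at a vertex is at least $1/\Delta^2$. Hence there are $O(\varepsilon^{-1}\log(2\Delta^2\operatorname{gap}(v^0)))$ phases. □

For programs in equation form, the number of variables drops out as well.

**Corollary 10** *Let $C\in\mathbb Z^{k\times n}$ have entries of absolute value at most $a\ge1$, let $b\in\mathbb Z^k$, and put $\kappa:=k\log(4ka)$. Then $\operatorname{conv}\{x\in\mathbb Z^n_+: Cx=b\}$ has diameter at most $\kappa^{O(\log\kappa)}$.*

**Proof.** We use the counting argument of [ES06]. Let a vertex $v$ have support of size $\sigma$. If two different subsets of the support had equal column sums, the difference $d$ of their characteristic vectors would make $v\pm d$ feasible. So $2^\sigma\le(2\sigma a+1)^k$, which gives $\sigma=O(\kappa)$.

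Any two vertices therefore lie in a face obtained by setting all but $O(\kappa)$ variables to zero. This face is the integer hull of a system with $m=O(\kappa)$ and $\Delta\le(ka)^k$. Apply (2). □

## 4 Monotone Walks and Gomory-Young Vectors

We now show that Corollary 9 has no counterpart for $\varepsilon=0$. The integer hull in our construction is a Minkowski sum of two polytopes. The first is a deformed cube in the tradition of [KM72] and [Mu80]. The second blocks all shortcuts through this cube. The essential point is that the sum is the integer hull of very few inequalities.

(We recall an announcement by A. E. Black of lattice polytopes in a fixed box with exponential monotone diameter, and of unbounded polyhedra with 0/1 vertices and exponential diameter. We could not verify this reference. It suggested to us the use of a Minkowski summand, but no result from it is used.)

Fix $d\ge2$. With the conventions $y_0:=0$ and $e^0:=0$, let
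$$Q:=\{y\in\mathbb R^d:\ \pm y_j+y_{j-1}\le2^j,\ \ j=1,\dots,d\}$$
and
$$k^i:=2e^{i-1}-e^i\qquad(i=1,\dots,d-1).$$
By induction, the first $j$ pairs of inequalities imply $|y_j|\le2^{j+1}-2$. Hence $2^j-y_{j-1}$ is always positive and $Q$ is a combinatorial cube. Its vertices are the integral points $y(\sigma)$, for $\sigma\in\{-,+\}^d$, given by $y_j=\sigma_j(2^j-y_{j-1})$.

Call a change of the sign $\sigma_j$ *legal* if $j=1$ or $(\sigma_1,\dots,\sigma_{j-1})=(-,\dots,-,+)$. These are the moves of the reflected Gray code.

Passing from $(-,\dots,-,-)$ to $(-,\dots,-,+)$ takes at least $2^d-1$ legal changes. Indeed, before the first change of $\sigma_d$ the same task must be done for the first $d-1$ signs, and after the last change it must be undone. Legal changes are reversible, so induction applies to both parts.

**Lemma 11** *Let $u\in\mathbb R^d$ satisfy $u^Tk^i<0$ for all $i$. If $u$ is maximized over $Q$ exactly on an edge, then this edge is a legal change. If $|u_d|>u_1+\dots+u_{d-1}$, then $y(-,\dots,-,\operatorname{sign}u_d)$ is the only maximizer.*

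**Proof.** Put $\rho_d:=u_d$ and $\rho_j:=u_j-|\rho_{j+1}|$ for $j<d$. For $y\in Q$,
$$u^Ty=\sum_j\big(\rho_jy_j+|\rho_j|\,y_{j-1}\big)\le\sum_j|\rho_j|\,2^j .$$
So $y(\sigma)$ is a maximizer if and only if $\sigma_j=\operatorname{sign}\rho_j$ whenever $\rho_j\ne0$.

The hypothesis says that $u_1>0$ and $u_i>2u_{i-1}$ for $1<i<d$. Hence $u_i>u_1+\dots+u_{i-1}$ for $i<d$. An optimal edge that changes $\sigma_j$ has $\rho_j=0$. For $j\ge2$ this gives $\rho_{j-1}=u_{j-1}>0$ and
$$\rho_i=-(u_{j-1}-u_{j-2}-\dots-u_i)<0\qquad(i\le j-2),$$
so the change is legal. In the second case of the lemma, $\rho_i=-(|u_d|-u_{d-1}-\dots-u_i)<0$ for all $i<d$. □

The second ingredient is a known lattice tetrahedron [Ka06]. For $w\in\mathbb R^3$ let $t(w):=1-w_1-w_2-w_3$.

**Lemma 12** *The integral solutions of*
$$t(w)\ge0,\qquad 7w_l+l\,t(w)\ge0\quad(l=1,2,3) \tag{6}$$
*are the three unit vectors, the origin and $-(1,2,3)$. On these, $t$ takes the values $0$, $1$ and $7$, respectively.*

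**Proof.** An integral solution has $w_l\ge-\lfloor lt/7\rfloor$. Summing over $l$ gives $\sum_l\lfloor lt/7\rfloor\ge t-1$. For $t=2,\dots,6$ the left side equals $0,1,2,3,3$, and for $t>7$ it is at most $6t/7<t-1$. So $t\in\{0,1,7\}$, and these values give exactly the listed points. □

Our integer program has variables $x=(y,w^1,\dots,w^{d-1})\in\mathbb Z^d\times(\mathbb Z^3)^{d-1}$. Every $w^i$ is subject to (6). For each of the $2d$ inequalities $a^Ty\le2^j$ of $Q$ we impose
$$14\,a^Ty-\sum_{i=1}^{d-1}\big(2t(w^i)-1\big)\,a^Tk^i\ \le\ 14\cdot2^j+7. \tag{7}$$
Thus $n=4d-3$ and $m=6d-4$.

To describe the integer hull, we define four vectors for each $i$. The vector $z^{i,0}$ has $y=k^i$ and $w^i=-(1,2,3)$. For $l=1,2,3$, the vector $z^{i,l}$ has $w^i=e^l$. All other components are zero. Then
$$z^{i,0}+z^{i,1}+2z^{i,2}+3z^{i,3}=(k^i,0). \tag{8}$$
Let $Z:=\sum_{i}\operatorname{conv}\{0,z^{i,0},z^{i,1},z^{i,2},z^{i,3}\}$.

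**Lemma 13** *The integer hull of* (6), (7) *is $P=(Q\times\{0\})+Z$.*

**Proof.** Fix integral $w^1,\dots,w^{d-1}$ satisfying (6). Put $\chi_i:=1$ if $w^i=-(1,2,3)$, and $\chi_i:=0$ otherwise. Write an integral $y$ as $y'+\sum_i\chi_ik^i$. By Lemma 12,
$$\xi_i:=14\chi_i-\big(2t(w^i)-1\big)\in\{-1,1\}.$$
Inequality (7) now reads
$$14\,(a^Ty'-2^j)\ \le\ 7-\sum_i\xi_i\,a^Tk^i .$$
For $a=\pm e^j+e^{j-1}$ only $i=j-1,j,j+1$ can contribute, with $|a^Tk^i|$ at most $1,3,2$, respectively. The right side therefore lies between $1$ and $13$. Since $y'$ is integral, (7) is equivalent to $a^Ty'\le2^j$. It follows that
$$\mathcal F=\big((Q\cap\mathbb Z^d)\times\{0\}\big)+\sum_i\{0,z^{i,0},z^{i,1},z^{i,2},z^{i,3}\}.$$
As $Q$ is integral, taking convex hulls proves the claim. □

Finally, choose the objective and the starting point
$$c^Tx:=7\sum_{j=1}^d3^{j-1}y_j-\sum_{i,l}w^i_l,\qquad x^0:=\big(y(-,\dots,-),\,0\big).$$

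**Theorem 14** *For every $d\ge2$, the system* (6), (7) *defines a bounded pure integer program with $4d-3$ variables and $6d-4$ inequalities. Its matrix has entries of absolute value at most $14$, and the entries of $b$ and $c$ have $O(d)$ bits. The point $x^0$ is a vertex of the integer hull, and every monotone walk from $x^0$ to the optimum has at least $2^d-1$ edges.*

**Proof.** The statements on the data are immediate from the construction.

We have $c^Tz^{i,l}=-1$ for $l\ge1$, and $c^Tz^{i,0}\le-7+6<0$. So $0$ is the only maximizer of $c$ over $Z$. By Lemmas 11 and 13, the unique optimum is $x^*:=(y(-,\dots,-,+),0)$. Let $c'$ arise from $c$ by negating the coefficient of $y_d$. Since no $k^i$ involves $y_d$, the same argument shows that $x^0$ is the unique maximizer of $c'$. Hence $x^0$ is a vertex.

Now let $x=(y(\sigma),0)$ be a vertex of $P$, and let $E$ be an edge along which the objective does not decrease as we leave $x$. Choose a vector $\hat u$ that is maximized over $P$ exactly on $E$, and let $u$ be its $y$-part. Each point $x+z^{i,l}$ belongs to $P$. It does not belong to $E$, since its objective value is smaller than that of $x$. Therefore
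$$\hat u^Tz^{i,l}<0\quad\text{for all }i\text{ and }l .$$

This has two consequences. First, $0$ is the only maximizer of $\hat u$ over $Z$, so $E=E'\times\{0\}$, where $E'$ is the edge of $Q$ on which $u$ is maximal. Second, $u^Tk^i<0$ for all $i$, by (8). By Lemma 11, the other end of $E$ is $(y(\sigma'),0)$, where $\sigma'$ arises from $\sigma$ by a legal change.

Every monotone walk from $x^0$ is thus a sequence of legal changes. It needs at least $2^d-1$ of them to reach $x^*$. □

**Example 15** For $d=3$ the program has $9$ variables and $14$ inequalities. The monotone walk from $x^0$ keeps $w=0$ and visits the following points.

| $\sigma$ | $y(\sigma)$ | $c^Tx/7$ |
|---|---|---|
| $(-,-,-)$ | $(-2,-6,-14)$ | $-146$ |
| $(+,-,-)$ | $(2,-2,-10)$ | $-94$ |
| $(+,+,-)$ | $(2,2,-6)$ | $-46$ |
| $(-,+,-)$ | $(-2,6,-2)$ | $-2$ |
| $(-,+,+)$ | $(-2,6,2)$ | $34$ |
| $(+,+,+)$ | $(2,2,6)$ | $62$ |
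| $(+,-,+)$ | $(2,-2,10)$ | $86$ |
| $(-,-,+)$ | $(-2,-6,14)$ | $106$ |

The first and the last point are adjacent in $Q$, but not in $P$.

In these programs all gaps are integers of size $2^{O(d)}$, and $\log\Delta=O(d\log d)$. For a suitable $\varepsilon=2^{-\Theta(d)}$, the walk of Corollary 9 must therefore be monotone. Hence the factor $\varepsilon^{-3}$ in that corollary cannot be replaced by $\varepsilon^{-o(1)}$.

We return to the algorithms of Section 1.

**Corollary 16** *For every $d\ge2$ there is a bounded program $\max\{\bar c^T\xi:\bar A\xi\le\bar b,\ \xi\in\mathbb Z^{4d-3}_+\}$, with $6d-4$ rows, integral $O(d)$-bit data and $\bar b\ge0$, that has the following property. Any primal cutting plane algorithm that starts at $\xi=0$ and reaches the optimum makes at least $2^d-1$ nondegenerate pivots, whatever valid cuts and pivot rule it uses. In particular, at least $2^d-1$ Gomory-Young augmentation vectors are needed.*

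**Proof.** Take the program of Theorem 14 and the vector $c'$ from its proof. All $x\in\mathcal F$ satisfy $\|x-x^0\|_\infty\le K:=2^{d+3}$. Introduce the variables
$$\xi_n:=c'^T(x^0-x),\qquad \xi_i:=K\xi_n+x_i-x^0_i\quad(i<n).$$
Since $c'_n=-1$, this change of variables is unimodular. It sends $x^0$ to $0$. Every other point of $\mathcal F$ has $\xi_n\ge1$, and hence $\xi\ge0$. The transformed program therefore has the stated form, and its integer hull is an affine image of $P$. Apply Proposition 1 and Theorem 14. □

The lower bound holds even if all facets of $P$ are available as cuts. It does not apply to the hybrid scheme of [FSW99, Section 4], which adds an arbitrary augmentation vector to the tableau as a new column and so can leave the edges of $P$. Given the vector $x^*-x^0$, that scheme reaches the optimum in one augmentation. Adding columns can thus save exponentially many augmentations over every method that only adds cuts.
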